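\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Average Submodularity of Maximizing Anticoordination: A Counterexample and\\ Short Proofs of Two Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the maximum anti-coordination (MAC) problem, a planner fixes the actions of a few agents in a network game so that the learning dynamics inactivate as many edges as possible. The main theorem of Das and Eksin (arXiv, July 2022) asserts that the expected objective is submodular on bipartite networks with large degrees when control is confined to one side. This theorem is false as stated, so it has no proof at full strength. On any bipartite network without $4$-cycles and with minimum degree at least two, it fails for every distribution of the utility constants in their well-behaved range. We give short, self-contained proofs of two corrected statements for one-sided control. For independent constants uniform on that range, the submodular inequality holds up to an explicit error, whose order is sharp. For independent constants whose activation probabilities are concave, it holds exactly and without large degrees, provided no agent on the controlled side has a dominant preferred action. The second proof shortens the coupling argument of Mossel and Roch to one lemma and one inequality. Greedy maximization of the expected objective has no constant-factor guarantee in the first setting, and has the guarantee $1-1/e$ in the second.
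\end{abstract}

\section{Introduction}

Anti-coordination games describe populations in which an action loses its appeal as one's neighbors adopt it \cite{bramoulle}. During an outbreak, for instance, going without protection is attractive only while one's contacts are careful. Agents who reason locally can leave many links on which neither end takes the safe action.

A planner can respond by fixing the actions of some agents and letting the others adjust. Eksin and Paarporn \cite{eksinpaarporn} studied such interventions when agents learn by eliminating dominated actions. Das and Eksin \cite{daseksin} considered the budgeted version, called MAC (Section~\ref{sec_mac}). Their main result \cite[Theorem~3]{daseksin} says that the MAC objective, averaged over random utility constants, is submodular on dense bipartite networks under one-sided control. From it they derive a guarantee for greedy selection.\footnote{Statements and numbering refer to the July 2022 arXiv text. We have not consulted later versions and make no claim about them.}

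Our aim was a simpler proof of that theorem. We cannot give one, because the theorem is false. It fails on networks of arbitrarily large degree, however the constants are distributed in the range used in \cite{daseksin} (Theorem~\ref{thm_false}). Either the conclusion or the hypothesis has to change, and we treat both options. Keeping the uniform distribution of \cite{daseksin}, we prove the inequality with an error term. The error is small for small control sets, and it can be a fixed fraction of all edges on complete bipartite networks (Theorem~\ref{thm_uniform}). Keeping the exact inequality, we prove it for independent constants that satisfy a concavity condition and a lower bound on the controlled side (Theorem~\ref{thm_concave}). The greedy guarantee fails in the first setting and holds in the second (Theorem~\ref{thm_greedy}).

The closest earlier work concerns threshold models of influence. Kempe, Kleinberg and Tardos \cite{kkt} conjectured that monotone submodular activation functions give a submodular expected spread. Mossel and Roch \cite{mosselroch} proved this by their antisense coupling, on which the argument of \cite{daseksin} is modeled. Chen \cite{chen} recently gave a different proof, which also covers differences of higher order. It is well known that submodularity can fail when a node needs two active neighbors; see \cite{schoenebecktao}. Our counterexamples exploit this effect. Exchanging the two actions on one side of a bipartite network, so that anti-coordination becomes coordination, is also standard; see \cite{jones}.

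After that exchange, Theorem~\ref{thm_concave} is essentially a case of the theorem of Mossel and Roch. We prove it from scratch, but the reflection of thresholds and the four coupled outcomes are their ideas. Our simplification is to remove time from the argument. The outcome of the dynamics is a least closed set, so it suffices to check that one union of two sets is closed. This check replaces the staged growth, the gradual exposure of thresholds and the two-statement induction of \cite{mosselroch}. It also needs none of the M\"obius inversion, signed measures and decision trees of \cite{chen}.

\section{Network anti-coordination game}

Throughout, $\mathcal G=(V,E)$ is a finite bipartite graph with sides $S_0$ and $S_1$. Agent $i$ has neighborhood $n(i)$ and degree $d_i$, and the minimum degree is $\delta\ge2$. Networks are \emph{dense} in the sense of \cite{daseksin} when $\delta\to\infty$. We write $K_{m_0,m_1}$ for the complete bipartite graph with $|S_0|=m_0$ and $|S_1|=m_1$.

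Agent $i$ chooses $a_i\in[0,1]$ and receives the utility
\[
a_i\Big(1-c_i\sum_{j\in n(i)}a_j\Big),
\]
where $c_i\ge0$ is a constant. The model of \cite{daseksin} also requires $c_i<1$. We state that restriction whenever we use it.

\begin{definition}
The constants are \emph{well-behaved} if $1/d_i\le c_i<1$ for all $i$. They follow the \emph{uniform law} if they are independent and each $c_i$ is uniform on $[1/d_i,1)$.
\end{definition}

The uniform law is the distribution used in the proofs of Lemma~5 and Proposition~1 of \cite{daseksin}.

\section{Local learning dynamics}

The agents of a control set $X\subseteq S_0$ play $0$ at all times. Every other agent starts at the undecided action $\epsilon\in(0,1)$ and updates by
\begin{equation}\label{eq_update}
a_i^t=\begin{cases}
1&\text{if } c_i\sum_{j\in n(i)}\lceil a_j^{t-1}\rceil<1,\\[2pt]
0&\text{if } c_i\sum_{j\in n(i)}\lfloor a_j^{t-1}\rfloor\ge1,\\[2pt]
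\epsilon&\text{otherwise.}
\end{cases}
\end{equation}
This is the rule of \cite{daseksin} with its best response written out. More zeros at one step can only produce more ones at the next, and conversely. By induction, the sets of agents playing $0$ and playing $1$ both grow with $t$. Hence the actions reach a limit $a^\infty$.

Suppose that $c_v\ge1/d_v$ for all $v\in S_0$. Define integer thresholds $\tau_i\in\{0,\dots,d_i\}$ by
\begin{align*}
\tau_v&=\min\{k\ge0: c_vk\ge1\}, && v\in S_0,\\
\tau_w&=\min\{k\ge0: c_w(d_w-k)<1\}, && w\in S_1.
\end{align*}
Call $Y\subseteq V$ \emph{closed} if $|n(i)\cap Y|<\tau_i$ for every $i\notin Y$. The set $V$ is closed, and so is any intersection of closed sets. Thus $X$ has a least closed superset $C(X)$, which grows with $X$. Call an agent \emph{active} if it lies in $S_0$ and plays $0$, or lies in $S_1$ and plays $1$.

\begin{lemma}\label{lem_closure}
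Let $c_v\ge1/d_v$ for all $v\in S_0$, and let $X\subseteq S_0$. Then no agent of $S_0$ ever plays $1$, no agent of $S_1$ ever plays $0$, and the final set of active agents is $C(X)$.
\end{lemma}
\begin{proof}
An agent $v\in S_0$ can play $1$ only after a neighbor has played $0$, since $c_vd_v\ge1$. An agent of $S_1$ can play $0$ only after a neighbor has played $1$. Neither event can occur first, so neither occurs. Rule \eqref{eq_update} now says that $i\notin X$ is active exactly when at least $\tau_i$ of its neighbors were active one step earlier. The active set therefore stays inside every closed superset of $X$, and its limit is closed.
\end{proof}

For well-behaved constants, all $v\in S_0$ and $w\in S_1$ satisfy
\begin{equation}\label{eq_range}
2\le\tau_v\le d_v,\qquad 1\le\tau_w\le d_w-1.
\end{equation}

\section{Maximum anti-coordination problem}\label{sec_mac}

MAC asks for a control set of a given size $r$ that maximizes
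\[
f(X)=|\{(i,j)\in E: a_i^\infty a_j^\infty=0\}|.
\]
We consider only $X\subseteq S_0$, and we put $h(X)=\E f(X)$ when the constants are random. For $Y\subseteq V$, let $\vol(Y)=\sum_{v\in Y\cap S_0}d_v$. Each edge has exactly one end in $S_0$. So, under the hypothesis of Lemma~\ref{lem_closure},
\begin{equation}\label{eq_f}
f(X)=\vol(C(X)).
\end{equation}
In particular, $f$ and $h$ are then monotone.

\section{Average submodularity of MAC in bipartite networks}

\begin{definition}
For $A,B\subseteq S_0$, let
\[
\Delta(A,B)=h(A\cup B)+h(A\cap B)-h(A)-h(B).
\]
The function $h$ is \emph{submodular} if $\Delta(A,B)\le0$ for all $A,B$.
\end{definition}

The assertion of \cite[Theorem~3]{daseksin} is that $h$ is submodular on dense networks. We begin with the counterexample.

\begin{theorem}\label{thm_false}
Suppose that $\mathcal G$ has no $4$-cycle. Then $h$ is not submodular, for any joint distribution of well-behaved constants. Such graphs exist with arbitrarily large $\delta$.
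\end{theorem}
\begin{proof}
Fix well-behaved constants. By \eqref{eq_range}, the empty set is closed, so $f(\emptyset)=0$. For $u\in S_0$, every other agent of $S_0$ has at most one neighbor in $n(u)$. Hence $\{u\}\cup n(u)$ is closed, and $f(\{u\})=d_u$.

Now fix $v\in S_0$ and control $X=S_0\setminus\{v\}$. Each $w\in S_1$ has at least $d_w-1$ neighbors in $X$ and becomes active. Then $v$ becomes active too. These values of $f$ do not depend on the constants, so
\[
h(X)=|E|>|E|-d_v=\sum_{u\in X}h(\{u\}).
\]
A submodular function vanishing at $\emptyset$ is subadditive, so $h$ is not submodular.

For an example, take a prime $q$ and let both sides be copies of $\mathbb F_q^2$. Join $(x,y)\in S_0$ to $(s,t)\in S_1$ when $y=sx+t$. This graph is $q$-regular. It has no $4$-cycle, since two points lie on at most one line.
\end{proof}

The statement in \cite{daseksin} carries the qualifier ``almost surely,'' which might be read as allowing an error that vanishes as $\delta\to\infty$. The next theorem shows that, relative to $|E|$, this reading is correct when $\vol(A\cup B)=o(\delta^2)$ and is false in general.

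\begin{theorem}\label{thm_uniform}
Let the constants follow the uniform law.

(a) Let $A,B\subseteq S_0$ and $\alpha=\vol(A\cup B)/\delta^2$. With probability at least $1-8\alpha^2$,
\begin{equation}\label{eq_modular}
f(A)+f(B)=f(A\cup B)+f(A\cap B).
\end{equation}
Moreover, $\Delta(A,B)\le8\alpha^2|E|$.

(b) Fix a sufficiently small $\beta>0$. For all large $m$, the graph $K_{m,m}$ has sets $A,B\subseteq S_0$ with $\alpha\le3\beta$ and $\Delta(A,B)\ge\beta^2|E|/3$.
\end{theorem}

To recover the exact inequality we change the distribution. Let $F_i(k)=\Prob(\tau_i\le k)$ be the probability that $k$ active neighbors suffice to activate $i$. For $v\in S_0$ and $w\in S_1$,
\[
F_v(k)=\Prob(c_vk\ge1),\quad F_w(k)=\Prob\big(c_w(d_w-k)<1\big).
\]

\begin{theorem}\label{thm_concave}
Let the constants $c_i\ge0$ be independent, with $c_v\ge1/d_v$ for all $v\in S_0$. If every $F_i$ is concave on $\{0,\dots,d_i\}$, then $h$ is submodular.
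\end{theorem}

\begin{example}\label{ex_concave}
If $1/c_i$ is uniform on $(0,d_i]$, then $F_i(k)=k/d_i$ on either side. If $w\in S_1$ and $1/c_w$ is uniform on $(1,d_w]$, then $F_w(k)=\min\{1,k/(d_w-1)\}$. Both functions are concave.
\end{example}

The hypothesis of Theorem~\ref{thm_concave} forces $\Prob(c_v\ge1)>0$ for $v\in S_0$, so it leaves the well-behaved range. By Theorem~\ref{thm_false}, any hypothesis that works on all networks must leave that range. Remark~\ref{rem_range} gives a variant in which all constants stay below $1$.

\subsection{Proof of Theorem \ref{thm_uniform}}

For $X\subseteq S_0$, let $M(X)$ count the agents $w\in S_1$ with $|n(w)\cap X|\ge\tau_w$. If $M(X)\le1$, then $X$ together with these agents is closed, because $\tau_v\ge2$ on $S_0$. Thus
\begin{equation}\label{eq_nocascade}
M(X)\le1\quad\Longrightarrow\quad f(X)=\vol(X).
\end{equation}
The count $M(X)$ is a sum of independent indicators with means $F_w(|n(w)\cap X|)$. For $k<d_w$,
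\begin{equation}\label{eq_Fw}
F_w(k)=\frac{\frac1{d_w-k}-\frac1{d_w}}{1-\frac1{d_w}}=\frac{k}{(d_w-k)(d_w-1)}.
\end{equation}
A union bound over pairs gives
\begin{equation}\label{eq_pairs}
\Prob(M(X)\ge2)\le\tfrac12\big(\E M(X)\big)^2.
\end{equation}

\emph{Part (a).} Both claims are trivial if $\alpha>1/2$. Otherwise $U=A\cup B$ has at most $\vol(U)/\delta\le\delta/2$ elements. For $k\le\delta/2$, equation \eqref{eq_Fw} gives $F_w(k)\le4k/\delta^2$. Summing over $w$ yields $\E M(U)\le4\alpha$. So $M(U)\le1$ with probability at least $1-8\alpha^2$. On that event, \eqref{eq_nocascade} applies to every subset of $U$ and gives \eqref{eq_modular}. Off that event, the right side of \eqref{eq_modular} exceeds the left by at most $|E|$, by monotonicity. Taking expectations proves (a).

\emph{Part (b).} On $K_{m_0,m_1}$, let $|X|=s<m_0$ and put
\[
\pi(s)=\Prob(M(X)\ge2),\qquad b(s)=h(X)-sm_1.
\]
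If $M(X)\ge2$, every $v\in S_0\setminus X$ with $c_v\ge1/2$ becomes active. The event $c_v\ge1/2$ has probability at least $1/2$ and is independent of $M(X)$. Together with \eqref{eq_nocascade}, this gives
\begin{equation}\label{eq_bonus}
\tfrac12(m_0-s)m_1\pi(s)\le b(s)\le(m_0-s)m_1\pi(s).
\end{equation}
Let $m_0=m_1=m\to\infty$ and $s/m\to x\in(0,1)$. By \eqref{eq_Fw}, the binomial variable $M(X)$ converges in law to a Poisson variable of mean $x/(1-x)$. Hence $(1-s/m)\pi(s)$ has a limit $g(x)$, and $g(x)=x^2/2+O(x^3)$ as $x\to0$.

Take disjoint sets $X_1,X_2,X_3\subseteq S_0$ of size $s=\lfloor\beta m\rfloor$. Since $h(\emptyset)=0$,
\[
\Delta(X_1,X_2)+\Delta(X_1\cup X_2,X_3)=b(3s)-3b(s).
\]
By \eqref{eq_bonus}, the lower limit of this quantity divided by $m^2$ is at least
\[
\tfrac12g(3\beta)-3g(\beta)=\tfrac34\beta^2+O(\beta^3).
\]
For small $\beta$ this exceeds $2\beta^2/3$. So, for large $m$, one of the two pairs has $\Delta\ge\beta^2m^2/3$. Both pairs have $\alpha\le3\beta$. \qed

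\begin{remark}
The argument of \cite{daseksin} breaks at its Proposition~1, on submodularity of the one-step influence. There the probability of a violation at a single neighbor $w$ is estimated as $O(d_w^{-2})$ and then treated as zero. By \eqref{eq_Fw}, the probability that one controlled neighbor activates $w$ is itself of order $d_w^{-2}$. Events of this size start the cascade and cannot be discarded. In fact $F_w$ is convex on $\{0,\dots,d_w-1\}$. Drawing the constants uniformly from $[0,1]$, as in the simulations of \cite{daseksin}, does not restore submodularity either (Proposition~\ref{prop_01} in the Appendix).
\end{remark}

\subsection{Proof of Theorem \ref{thm_concave}}

Put $p_i(Y)=F_i(|n(i)\cap Y|)$ for $Y\subseteq V$. Since $F_i$ is nondecreasing and concave, $p_i$ is monotone and submodular. Let $\theta$ be uniform on $(0,1)^V$. The thresholds $\tau_i=\min\{k:F_i(k)\ge\theta_i\}$ have the required joint law. With these thresholds, $Y$ is closed exactly when
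\[
p_i(Y)<\theta_i\quad\text{for all } i\notin Y.
\]
We call such a set $\theta$-closed, and write $C_\theta(X)$ for the least $\theta$-closed superset of $X$. By \eqref{eq_f}, $h(X)=\E\vol(C_\theta(X))$.

Following \cite{mosselroch}, reflect the coordinates that $X$ fails to reach:
\[
\theta^X_i=\begin{cases}
\theta_i,& i\in C_\theta(X),\\
1+p_i(C_\theta(X))-\theta_i,& i\notin C_\theta(X).
\end{cases}
\]

\begin{lemma}\label{lem_reflect}
For each fixed $X$, the vector $\theta^X$ is uniform on $(0,1)^V$, and $C_{\theta^X}(X)=C_\theta(X)$.
\end{lemma}
\begin{proof}
Fix $R\supseteq X$. The event $C_\theta(X)=R$ says that $R$ is closed and that no $Y$ with $X\subseteq Y\subsetneq R$ is closed. The first condition is that $\theta_i\in(p_i(R),1)$ for all $i\notin R$. Given this, the second involves only the coordinates in $R$, because $p_i(Y)\le p_i(R)<\theta_i$ for $i\notin R$. On this event, the map $\theta\mapsto\theta^X$ fixes the coordinates in $R$ and reflects each interval $(p_i(R),1)$ onto itself. It therefore maps the event onto itself and preserves Lebesgue measure. These finitely many events partition the cube.
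\end{proof}

Given $A,B\subseteq S_0$, define
\begin{align*}
Z&=C_\theta(A\cap B), & P&=C_\theta(A),\\
Q&=C_{\theta^{A\cap B}}(B), & D&=C_{\theta^A}(A\cup B).
\end{align*}
Clearly $Z\subseteq P$. By Lemma~\ref{lem_reflect}, also $Z=C_{\theta^{A\cap B}}(A\cap B)\subseteq Q$.

Let $i\notin P\cup Q$. Since $Q$ is $\theta^{A\cap B}$-closed and $i\notin Z$, we have $p_i(Q)<1+p_i(Z)-\theta_i$. As $p_i$ is monotone and submodular and $Z\subseteq P\cap Q$,
\begin{equation}\label{eq_key}
\begin{aligned}
p_i(P\cup Q)&\le p_i(P)+p_i(Q)-p_i(Z)\\
&<1+p_i(P)-\theta_i=\theta_i^A.
\end{aligned}
\end{equation}
So $P\cup Q$ is $\theta^A$-closed. It contains $A\cup B$, and hence it contains $D$. Therefore
\begin{align*}
\vol(P)+\vol(Q)&=\vol(P\cup Q)+\vol(P\cap Q)\\
&\ge\vol(D)+\vol(Z).
\end{align*}
Each of $\theta$, $\theta^{A\cap B}$ and $\theta^A$ is uniform. Taking expectations gives $h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$. \qed

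\begin{remark}
The proof works for arbitrary monotone submodular functions $p_i:2^V\to[0,1]$ and arbitrary $A,B\subseteq V$. The function $\vol$ may be replaced by any monotone submodular function, in which case the last displayed equality becomes ``$\ge$''. So the same lines prove \cite[Theorem~1]{mosselroch} in full.
\end{remark}

\begin{remark}\label{rem_range}
Suppose that the agents of a fixed set $H\subseteq S_1$ have $c_w=0$, and that every $v\in S_0$ has a neighbor in $H$. Every closed set then contains $H$. Concavity was used only in \eqref{eq_key}, so for $v\in S_0$ it is now needed only on $\{1,\dots,d_v\}$. If $c_v$ is uniform on $[1/d_v,1)$, then $F_v(k)=(1-1/k)/(1-1/d_v)$ is concave there. Give the agents of $S_1\setminus H$ the second distribution of Example~\ref{ex_concave}, with all constants independent. Then $h$ is submodular and every constant lies in $[0,1)$.
\end{remark}

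\subsection{Performance of greedy selection}

Greedy selection starts from $G_0=\emptyset$. It forms $G_{j+1}$ by adding to $G_j$ an agent of $S_0\setminus G_j$ that increases $h$ the most. Let $X^*$ maximize $h$ over the subsets of $S_0$ of size $r\le|S_0|$.

\begin{theorem}\label{thm_greedy}
(a) Under the hypotheses of Theorem~\ref{thm_concave},
\[
h(G_r)\ge\Big(1-\frac1e\Big)h(X^*)+\frac1e\,h(\emptyset).
\]

(b) Under the uniform law, there are networks with $\delta=r^2$ on which $h(G_r)=O(1/r)\,h(X^*)$ as $r\to\infty$. The same bound holds for the expected value of greedy selection from $S_0$ applied to the realized objective $f$.
\end{theorem}

Part (b) contradicts \cite[Theorem~4]{daseksin}. Both parts are proved in the Appendix.

\section{Conclusion}

Large degrees do not make MAC submodular in expectation. With well-behaved constants, an uncontrolled agent on the controlled side needs two active neighbors, so controlled agents can complement one another. Under the uniform law, we bounded the resulting violation by $8\alpha^2|E|$ and showed that this order is attained. Under the hypotheses of Theorem~\ref{thm_concave}, we obtained exact submodularity and the greedy guarantee by reflecting thresholds and checking that one set is closed.

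\section{Appendix}

\subsection{Proof of Theorem \ref{thm_greedy}}

\emph{Part (a).} For a monotone submodular function vanishing at $\emptyset$, $r$ greedy steps attain at least $1-1/e$ times its maximum over sets of size $r$ \cite{nwf}. Apply this to $h-h(\emptyset)$, using \eqref{eq_f} and Theorem~\ref{thm_concave}.

\emph{Part (b).} Take the disjoint union of $K_{r^2,r^3}$ and $K_{2r^3,2r^3}$. Both $f$ and $h$ add over the two components. We apply \eqref{eq_Fw}, \eqref{eq_pairs} and \eqref{eq_bonus} to each.

In the first component, $\pi(1)\le(\frac12+o(1))r^{-2}$. So the first agent chosen there would gain $r^3+b(1)\le(\frac32+o(1))r^3$. In the second component, $\pi(s)=O(r^{-4})$ and $0\le b(s)=O(r^2)$ for all $s\le r$. So each of the first $r$ agents chosen there gains $2r^3+O(r^2)$. For large $r$, greedy selection stays in the second component, and $h(G_r)=O(r^4)$.

A set $X$ of $r$ agents in the first component has $\E M(X)\to1$, so $\pi(r)\to1-2/e>0$. By \eqref{eq_bonus}, $h(X^*)=\Omega(r^5)$.

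Finally, consider greedy selection on $f$. In a complete bipartite component, $M(X)$ depends on $X$ only through $|X|$. Hence, outside one event of probability $O(r^{-2})$, we have $M\le1$ for all singletons in the first component and for all sets of size at most $r$ in the second. By \eqref{eq_nocascade}, the available gains are then $r^3$ and $2r^3$ at every step, and the final value is $2r^4$. The exceptional event contributes at most $O(r^{-2})|E|=O(r^4)$ to the expectation. \qed

\subsection{Constants uniform on $[0,1]$}

\begin{proposition}\label{prop_01}
Let the constants be independent and uniform on $[0,1]$. For every $m\ge2$, $h$ is not submodular on $K_{40m,m}$.
\end{proposition}
\begin{proof}
By symmetry, $y(s)=|E|-h(X)$ depends only on $s=|X|$. If $h$ were submodular, $y$ would be convex. Since $y(40m)=0$, this would give $y(39m)\le y(0)/40$.

Without control, the number $J$ of agents of $S_0$ playing $1$ at time $1$ is binomial with parameters $40m$ and $1/m$. An agent $w\in S_1$ avoids action $0$ only if $c_wJ<1$. This has probability at most
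\[
\E\frac{2}{J+1}\le\frac{2m}{40m+1}<\frac1{20}.
\]
Hence $y(0)\le2m^2$, and convexity would give $y(39m)\le m^2/20$.

Now control $39m$ agents of $S_0$. With probability $(1-1/m)^{2m}\ge1/16$, all $2m$ uncontrolled agents have $c_i\ge1/m$. Each of them has $m$ undecided neighbors and none playing $1$, so by \eqref{eq_update} they all stay undecided. Thus $y(39m)\ge m^2/16$, a contradiction.
\end{proof}

\end{document}
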